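\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NG}{N_{\mathrm{GNN}}}
\newcommand{\NA}{N_{\tilde A}}

\title{On the Sharp Gap between Graph Neural Networks\\ and Graph-Augmented MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph-Augmented MLP (GA-MLP) propagates node features with fixed linear operators and then processes each node separately. Chen, Chen and Bruna proved that on rooted graphs of maximum degree $m$, the first $K$ powers of $D^{-\alpha}AD^{-\beta}$ induce at most $\exp(O(K^{m+1}))$ equivalence classes, whereas Graph Neural Networks (GNNs) induce doubly-exponentially many. We determine the true growth rate. For all real $\alpha,\beta$, all $m\ge3$ and at least two feature values, the number of classes is $\exp(\Theta(K^{2+\tau}))$, where $\tau$ is the transcendence degree of the numbers $p^{\alpha+\beta}$ for primes $p\le m$. In particular, it is $\exp(\Theta(K^2))$ for every rational normalization. For the adjacency, random-walk and symmetrically normalized matrices, with or without self-loops, we also find the exact coefficient of $K^2$. Finally, for arbitrary equivariant linear operators, we show that the separation from GNNs affects all but a doubly-exponentially small fraction of rooted trees.
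\end{abstract}

\section{Introduction}
Many scalable models for graph data move all message passing into a preprocessing step. They multiply the node features by powers of a normalized adjacency matrix and train a node-wise predictor on the result \citep{wu,nt,rossi}. \citet{ccb} named these models \emph{Graph-Augmented MLPs (GA-MLPs)} and compared them with Graph Neural Networks (GNNs) by counting the equivalence classes that each family induces on rooted graphs. When the sizes of the networks are unrestricted, this count is also the VC dimension for node classification.

Their main result is a gap between the two counts. With degrees at most $m$, GNNs of depth $K$ induce at least $(m-1)^{2^K-1}$ classes. GA-MLPs built on $I,\tilde A,\dots,\tilde A^K$, where $\tilde A=D^{-\alpha}AD^{-\beta}$, induce at most $\exp(\mathrm{poly}(K))$ classes, and the proof gives a polynomial of degree $m+1$. No lower bound is given for GA-MLPs. This leaves open how expressive they actually are, and whether the normalization matters.

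We answer both questions with matching upper and lower bounds. The answer depends on the arithmetic of the normalization. For the operators in common use, the degree of the polynomial is $2$ for every $m\ge3$, and normalizing can increase its leading coefficient substantially. The contributions are as follows:
\begin{itemize}
\item Determining the order of the logarithm of the number of classes for every real normalization: it is $K^{2+\tau}$ for an explicit transcendence degree $\tau$ (Proposition~\ref{prop:order}).
\item Computing the exact leading coefficient for $A$ and for all normalizations with $\alpha+\beta=1$, including those with self-loops (Proposition~\ref{prop:const}).
\item Proving that, for any equivariant linear operators, almost every tree of depth at most $K$ shares its GA-MLP class with $\exp(\Theta((m-1)^K))$ trees that GNNs tell apart (Proposition~\ref{prop:general}).
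\end{itemize}

\section{Related Works}
\paragraph{Expressive power of GA-MLPs}
The closest work is \citet{ccb}, whose framework we use. Our Propositions~\ref{prop:order} and~\ref{prop:const} sharpen their Proposition~4 and Corollary~1, and we know of no other improvement of those bounds. Our Proposition~\ref{prop:general} strengthens the separation in their Proposition~5 and reuses their observation that an equivariant operator gives symmetric nodes equal weight. \citet{faf} show that fixed aggregations can be injective if one goes beyond standard reducers, and \citet{barcelo} study what activation functions add to linear message passing.

\paragraph{Walk counts and the Weisfeiler-Lehman test}
GNNs have the distinguishing power of the Weisfeiler-Lehman (WL) test \citep{xu,morris}, whose colors correspond to truncated universal covers \citep{angluin,kv}. Without node features, a GA-MLP based on $A$ sees the numbers of walks from the root. \citet{vz} show that three such numbers label a random graph canonically. \citet{fkvz} bound the walk length needed to compare two nodes. Our question is how many sequences of walk counts can occur.

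\paragraph{Arithmetic and spectral tools}
\citet{kb} bound the number of outputs of piecewise polynomial GNNs by expanding them over finitely many generators, and use transcendence to separate trees of depth two. Our first upper bound is a count of the same kind. On regular graphs, it is classical that Chebyshev polynomials of $A$ count non-backtracking walks (see \citealp{abls}). Our Lemma~\ref{lem:cheb} extends the resulting norm estimate to irregular graphs, using edge variables familiar from the Ihara--Bass formula \citep{bass}. We also use the standard factorization of walk generating functions on trees (see \citealp{woess}) and the method of \citet{as} for doubly-exponential recurrences.

\section{Background}
\subsection{Notations}
Fix integers $m\ge3$ and $q\ge1$, and put $b=m-1$ and $[m]=\{1,\dots,m\}$. Let $\mathcal E$ be the space of finite simple undirected graphs with a root $o$, degrees $d_v\le m$, and node features $x_v$ in an alphabet $\mathcal X$ of size $q$. The adjacency and degree matrices are $A$ and $D$, and $\mathcal N(v)$ is the set of neighbors of $v$. The feature matrix $X$ has the one-hot rows $e_{x_v}\in\R^q$. The \emph{type} of $v$ is the pair $(d_v,x_v)$.

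We write $\|\cdot\|_\infty$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. Asymptotic notation refers to $K\to\infty$. Implied constants may depend on $m$, $q$ and the normalization.

\subsection{Graph Neural Networks (GNNs)}
A family of models identifies two rooted graphs if every member gives the same output at their roots. For GNNs of depth $K$, this happens exactly when the roots have the same WL color $\mathrm{wl}_K$ \citep{xu,morris}. Here $\mathrm{wl}_0(v)=x_v$, and $\mathrm{wl}_{k+1}(v)$ consists of $\mathrm{wl}_k(v)$ and the multiset of colors $\mathrm{wl}_k(w)$, $w\in\mathcal N(v)$.

Let $\NG(K)$ be the number of resulting classes. Let $\mathcal T_K$ be the set of rooted trees in $\mathcal E$ of depth at most $K$, up to isomorphism. The following benchmark combines known ideas \citep{angluin,kv,as}; Appendix~\ref{app:gnn} contains a proof.

\begin{lemma}\label{lem:gnn}
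Every class induced by depth-$K$ GNNs contains exactly one tree of $\mathcal T_K$. There is a constant $c_{m,q}>0$ such that $\log\NG(K)=c_{m,q}(m-1)^K+O(1)$.
\end{lemma}

\subsection{Graph-Augmented MLPs (GA-MLPs)}
Given a family $\Omega$ of matrices $\omega(A)$, a GA-MLP applies a node-wise MLP to the concatenation of the matrices $\omega(A)\varphi(X)$, where $\varphi$ is a learnable node-wise map. Since $X$ is one-hot, $\varphi(X)=XW$ for some matrix $W$. Hence two rooted graphs are equivalent exactly when their rows $(\omega(A)X)_o$ agree for all $\omega\in\Omega$.

For $\alpha,\beta\in\R$ and a self-loop parameter $\epsilon\in\{0,1\}$, set
\[
\bar A=A+\epsilon I,\qquad \bar D=D+\epsilon I,\qquad \tilde A=\bar D^{-\alpha}\bar A\bar D^{-\beta},\qquad \gamma=\alpha+\beta .
\]
Let $\NA(K)$ be the number of classes in $\mathcal E$ for $\Omega=\{I,\tilde A,\dots,\tilde A^K\}$. Under any fixed convention for zero degrees, isolated roots account for at most $q$ classes. When estimating $\NA(K)$, we therefore assume that the graph is connected and has an edge.

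Put $B=\bar D^{-\gamma}\bar A$ and $\psi(d,x)=(d+\epsilon)^{-\beta}e_x$. From $\tilde A=\bar D^{\beta}B\bar D^{-\beta}$ we get
\begin{equation}\label{eq:s}
(\tilde A^kX)_o=(d_o+\epsilon)^\beta s_k,\qquad\text{where}\quad s_k=\sum_v (B^k)_{ov}\,\psi(d_v,x_v).
\end{equation}
There are only $m$ possible root degrees, so it suffices to count the sequences $(s_0,\dots,s_K)$ for each of them.

\section{Expressive Power under Arbitrary Normalizations}
The entry $(B^k)_{ov}$ is a sum over walks of products of the numbers $(d+\epsilon)^{-\gamma}$. Algebraic relations among these numbers make different collections of walks produce the same sum. To measure this effect, define
\[
\tau=\operatorname{trdeg}_{\Q}\ \Q\big(p^{\gamma}:\ p\text{ prime},\ p\le m+\epsilon\big),
\]
the largest number of algebraically independent numbers among the $p^\gamma$. This single quantity determines the growth rate, as we prove in Appendix~\ref{app:order}.

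\begin{proposition}\label{prop:order}
Let $m\ge3$ and $q\ge2$. For all $\alpha,\beta\in\R$ and $\epsilon\in\{0,1\}$,
\[
\log \NA(K)=\Theta\big(K^{2+\tau}\big).
\]
The lower bound holds already on trees.
\end{proposition}

The exponent can be made explicit in most cases. Let $\pi(n)$ denote the number of primes up to $n$.

\begin{corollary}\label{cor:cases}
In the setting of Proposition~\ref{prop:order}:
\begin{enumerate}
\item[(a)] If $\gamma$ is rational, then $\log\NA(K)=\Theta(K^2)$.
\item[(b)] If $m+\epsilon\ge5$ and $\gamma$ is irrational, then the exponent $2+\tau$ is at least $3$.
\item[(c)] The largest possible exponent is $2+\pi(m+\epsilon)$. It is attained for all but countably many $\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), all the $p^\gamma$ are algebraic. For (b), we use the six exponentials theorem \citep{lang}: if $a_1,a_2,a_3\in\mathbb C$ are linearly independent over $\Q$, and so are $a'_1,a'_2\in\mathbb C$, then some $e^{a_ia'_j}$ is transcendental. Apply it to $\log2,\log3,\log5$ and $1,\gamma$. For (c), a nonzero integer polynomial in the $p^\gamma$ is, by unique factorization, a nontrivial finite sum $\sum_n a_nn^\gamma$. This is a nonzero analytic function of $\gamma$, so it has countably many zeros. There are countably many such polynomials.
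\end{proof}

An MLP of sufficient width fits any labeling of finitely many distinct points. Together with Lemma~\ref{lem:gnn}, this gives the following comparison of capacities.

\begin{corollary}
In the setting of Proposition~\ref{prop:order}, the VC dimension of the GA-MLPs is $\NA(K)=\exp(\Theta(K^{2+\tau}))$. The least $K'$ with $\NA(K')\ge\NG(K)$ is $\Theta\big((m-1)^{K/(2+\tau)}\big)$.
\end{corollary}

For rational $\gamma$, matching the number of GNN classes thus takes $\Theta((m-1)^{K/2})$ hops. The bounds of \citet{ccb} imply only a lower bound of order $2^{K/(m+1)}$.

\section{Expressive Power under Standard Normalizations}
The usual operators all have $\tau=0$, so comparing them requires the coefficient of $K^2$. Define
\[
L=\operatorname{lcm}(1,\dots,m+\epsilon),\qquad \lambda_\epsilon=\frac{(m-1)L}{m+\epsilon}.
\]
Let $r$ be the dimension of the $\Q$-span of the differences $\psi(d,x)-\psi(d',x')$, where $d,d'\in[m]$ and $x,x'\in\mathcal X$. The next result is proved in Appendix~\ref{app:const}.

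\begin{proposition}\label{prop:const}
Let $m\ge3$, $q\ge1$ and $\epsilon\in\{0,1\}$.
\begin{enumerate}
\item[(i)] If $\alpha=\beta=0$, then $\ \log\NA(K)=\frac q2K^2\log(m-1)+O(K\log K)$.
\item[(ii)] If $\alpha+\beta=1$, then $\ \log\NA(K)=\frac r2K^2\log\lambda_\epsilon+O(K\log K)$.
\end{enumerate}
Both lower bounds hold already on trees.
\end{proposition}

Table~\ref{tab} evaluates the coefficient for common operators. For example, take $m=4$ and $q=2$. The number of classes is $3^{(1+o(1))K^2}$ for both $A$ and $D^{-1}A$. It is $3^{(2+o(1))K^2}$ for $AD^{-1}$, and $3^{(6+o(1))K^2}$ for $D^{-1/2}AD^{-1/2}$.

\begin{table}[h]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Operator $\tilde A$ & $\lim_{K\to\infty}K^{-2}\log\NA(K)$\\
\midrule
$A$ & $\frac12\,q\log(m-1)$\\[2pt]
$D^{-1}A$ & $\frac12(q-1)\log\lambda_0$\\[2pt]
$AD^{-1}$ & $\frac12\,q\log\lambda_0$\\[2pt]
$D^{-1/2}AD^{-1/2}$ & $\frac12\big(q\,\kappa(m)-\mathbf 1_{m=3}\big)\log\lambda_0$\\[2pt]
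$(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ & $\frac12\big(q\,\kappa(m+1)-\mathbf 1_{m\le6}\big)\log\lambda_1$\\
\bottomrule
\end{tabular}
\caption{Exact leading coefficients. Here $\kappa(n)$ is the number of squarefree integers in $[n]$.}
\label{tab}
\end{table}

It is worth explaining the base $m-1$ in (i), since a root can have $m^k$ walks of length $k$. Much of that number is predictable from the shorter walks. Define monic polynomials by $U_0=1$, $U_1(x)=x$ and $U_{k+1}(x)=xU_k(x)-bU_{k-1}(x)$. These are adapted to $m$-regular graphs, but the following estimate needs no regularity.

\begin{lemma}\label{lem:cheb}
Let $M$ be a real matrix indexed by the nodes of a finite simple graph with no isolated node. Suppose that $M_{vw}\ge1$ for adjacent $v,w$, that $M_{vv}\ge0$, that all other entries vanish, and that all row sums are at most $m$. Then $\|U_k(M)\|_\infty\le 2e(k+1)(m-1)^k$ for all $k\ge0$.
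\end{lemma}

Given the earlier augmented features, the lemma confines the next one to a small box in a lattice. Our lower bounds realize as many values as this box has points, up to a factor polynomial in $K$.

\section{Expressive Power under General Operators}
Now let $\Omega$ be any family of \emph{equivariant} linear operators, meaning that $\omega(\Pi A\Pi^\top)=\Pi\omega(A)\Pi^\top$ for all permutation matrices $\Pi$. We restrict neither their number nor their range. Using full regular trees, \citet{ccb} exhibit GA-MLP classes that meet at least $2^{2^{K-1}-1}$ GNN classes. In Appendix~\ref{app:general} we raise this to a fixed power of the total number of GNN classes, and show that it is the typical behavior on $\mathcal T_K$.

\begin{proposition}\label{prop:general}
Let $m\ge3$ and $q\ge2$, and write $N=\NG(K)=|\mathcal T_K|$. There is $\delta=\delta(m,q)>0$ such that the following hold for all sufficiently large $K$.
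\begin{enumerate}
\item[(i)] For every equivariant family $\Omega$, the GA-MLPs induce at most $N^{1-2\delta}$ classes on $\mathcal T_K$. All but at most a fraction $N^{-\delta}$ of the trees in $\mathcal T_K$ lie in GA-MLP classes that meet at least $N^\delta$ classes of depth-$K$ GNNs.
\item[(ii)] Some single equivariant operator induces at least $N^\delta$ classes on $\mathcal T_K$.
\end{enumerate}
\end{proposition}

Thus the best linear operators induce a number of classes on $\mathcal T_K$ that lies between two fixed powers of $N$, both with exponent strictly between $0$ and $1$.

\section{Conclusions}
We have determined how many rooted graphs the powers of a normalized adjacency matrix can distinguish. The logarithm of this number has order $K^{2+\tau}$, against $(m-1)^K$ for GNNs, and for the standard operators we have its leading coefficient. Like the original separation, these results concern exact arithmetic and do not address training or finite precision. The leading coefficient for other normalizations remains open. So does Proposition~\ref{prop:order} for featureless graphs, outside the cases of Proposition~\ref{prop:const}.

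\appendix

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}
Write $t_d=(d+\epsilon)^{-\gamma}$, so that $B_{vw}=t_{d_v}\bar A_{vw}$. The field $\mathbb K=\Q(t_1,\dots,t_m)$ is generated by the $p^\gamma$ with $p\le m+\epsilon$, so it has transcendence degree $\tau$. When $\epsilon=1$, a step of a walk may stay at the same node.

\subsection{Upper bound}
Let $\Sigma_k$ be the set of sums of at most $(m+1)^k$ terms, each a product of exactly $k$ factors from $\{t_1,\dots,t_m\}$. Group the walks in (\ref{eq:s}) by the type of their last node. This gives $s_k=\sum_{d,x}\sigma_{d,x}\psi(d,x)$ with $\sigma_{d,x}\in\Sigma_k$, so $s_k$ takes at most $|\Sigma_k|^{qm}$ values.

Choose a transcendence basis $\theta=(\theta_1,\dots,\theta_\tau)$ of $\mathbb K$. Choose also a basis of the finite extension $\mathbb K/\Q(\theta)$ whose first element is $1$. After clearing denominators, multiplication by $t_d$ has matrix $R_d/Q$, where $R_d$ has entries in $\Z[\theta]$ and $Q\in\Z[\theta]\setminus\{0\}$ does not depend on $d$.

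For $\sigma\in\Sigma_k$, the coordinate vector of $Q^k\sigma$ is the first column of a sum of at most $(m+1)^k$ products of $k$ matrices $R_d$. The sum of the absolute values of the coefficients of a polynomial is subadditive and submultiplicative. Hence, for some constant $C$, each coordinate is an integer polynomial in $\theta$ with degree at most $Ck$ and coefficients at most $C^k$ in absolute value. There are at most $(2C^k+1)^{(Ck+1)^\tau}$ such polynomials.

The coordinates determine $\sigma$, so $\log|\Sigma_k|=O((k+1)^{\tau+1})$. Summing over $k\le K$ gives $\log\NA(K)=O(K^{\tau+2})$.

\subsection{Lower bound}
We fix one tree and vary only its features. It is convenient to begin with an infinite tree and truncate it at the end.

\paragraph{Generating functions.}
Let $T$ be a tree with root $o$ and degrees at most $m$. Let $z$ be an indeterminate and put $y_d=zt_d$. The \emph{leading term} of a nonzero series in $\R[[z]]$ is its nonzero term of lowest degree, and that degree is its \emph{order}.

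Give a walk $(v_0,\dots,v_k)$ the weight $\prod_{j=0}^ky_{d_{v_j}}$. The total weight of the walks from $o$ to $v$ is then $y_{d_v}W_v$, where $W_v=\sum_k(B^k)_{ov}z^k$. Let $g_u$ be the total weight of the walks from $u$ to $u$ that visit only $u$ and its descendants, with degrees still measured in $T$. Its leading term is $y_{d_u}$. We have
\begin{equation}\label{eq:green}
y_{d_v}W_v=\prod_{u\text{ on the path from }o\text{ to }v}g_u,
\qquad\qquad
\frac1{g_u}=\frac1{y_{d_u}}-\epsilon-\sum_{w\text{ child of }u}g_w .
\end{equation}
For the first identity, cut a walk after its last visit to each node of the path. For the second, decompose a closed walk at its first return to $u$, which gives $g_u=y_{d_u}+y_{d_u}(\epsilon+\sum_wg_w)g_u$.

\paragraph{The tree.}
Fix $\ell$ with $2^\ell\ge m$. We define recursively an infinite branch $S$, whose top node will always have a parent. Start with a complete binary tree of depth $\ell$. Label its bottom nodes by elements of $[m]$ so that every label occurs and some two siblings have labels $1$ and $3$. Then extend it as follows:
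\begin{itemize}
\item A node labeled $d\ge2$ gets $d-1$ children, each the top of a new copy of $S$.
\item A node labeled $1$ gets two children, namely a leaf and the top of a new copy of $S$.
\end{itemize}
Let $T$ consist of a root $o$ whose only child is the top of $S$. All degrees are at most $m$.

In the initial binary tree of $S$, fix nodes $c_1,\dots,c_m$ with labels $1,\dots,m$, such that $c_1$ and $c_3$ are siblings. Let $f_d$ be the product of the $g_u$ along the path from the top of $S$ to $c_d$, both ends included. Let $g_S$ and $g_{\mathrm{leaf}}$ be the values of $g_u$ at the top of $S$ and at a leaf. All these series are the same in every copy of $S$.

For $d\ge2$, the leading term of $f_d$ is $y_3^\ell y_d$. The nodes $c_1$ and $c_3$ both have degree $3$, so (\ref{eq:green}) gives
\[
g_{c_1}-g_{c_3}=g_{c_1}g_{c_3}(g_{\mathrm{leaf}}-g_S).
\]
They also have the same ancestors. If $\gamma\neq0$, the leading term of $f_1-f_3$ is therefore $y_3^{\ell+2}(y_1-y_3)$.

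\paragraph{Independent series.}
Consider the list $f_2,\dots,f_m$, extended by $f_1-f_3$ if $\gamma\ne0$. Let $\mathbb F\subseteq\mathbb K(z)$ be the field generated over $\Q$ by their leading terms. It contains $y_3^{\ell+1}$, so $y_3$ is algebraic over $\mathbb F$. The formulas above then show that every $y_d$ is algebraic over $\mathbb F$; if $\gamma=0$, we simply have $y_1=y_3$.

Moreover, $t_1=1$ when $\epsilon=0$, and $t_1=y_3/y_1$ when $\epsilon=1$. Thus $\Q(y_1,\dots,y_m)=\mathbb K(z)$, and $\mathbb F$ has transcendence degree $\tau+1$. We can therefore choose series $\phi_0,\dots,\phi_\tau$ from the list whose leading terms are algebraically independent over $\Q$. Each has order at most $\ell+3$.

For $n\ge1$, there are $J=\binom{n+\tau+1}{\tau+1}$ monomials of degree at most $n$ in the $\phi_i$, and their leading terms are linearly independent over $\Q$. In a nontrivial rational combination of these monomials, the leading terms of those of least order cannot cancel. Hence the $J$ monomials are linearly independent over $\Q$ modulo $z^{(\ell+3)n+1}$.

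They lie in the $\Q$-span of the products $f^{\mathbf a}=f_1^{a_1}\cdots f_m^{a_m}$. So there is a set $\mathcal A$ of $J$ exponent vectors such that the $f^{\mathbf a}$, $\mathbf a\in\mathcal A$, are also linearly independent over $\Q$ modulo $z^{(\ell+3)n+1}$.

\paragraph{Assigning features.}
Take $n=\lfloor(K-1)/(2\ell+4)\rfloor$. For $\mathbf a\in\mathcal A$, descend from the first copy of $S$ through successive copies. Leave through $c_3$ the first $n$ times, with two choices for the next copy each time. Then follow a fixed route that leaves through $c_d$ exactly $a_d$ times for each $d$. We reach a set $V_{\mathbf a}$ of $2^n$ nodes, each the top of a copy of $S$. By (\ref{eq:green}),
\[
W_v=Ff^{\mathbf a}\quad(v\in V_{\mathbf a}),\qquad\text{where}\quad F=g_o\,g_S\,f_3^n/y_3 .
\]
The series $F$ has order $(\ell+1)n+1$. The sets $V_{\mathbf a}$ are disjoint because their series differ.

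Fix two features $x\ne x'$. Choose integers $0\le j_{\mathbf a}\le2^n$, give feature $x$ to $j_{\mathbf a}$ nodes of each $V_{\mathbf a}$, and give $x'$ to every other node. The $x$-coordinate of $\sum_ks_kz^k$ is then
\[
(3+\epsilon)^{-\beta}F\sum_{\mathbf a\in\mathcal A}j_{\mathbf a}f^{\mathbf a}.
\]
For two different choices of $(j_{\mathbf a})$, the difference of these series is nonzero and has order at most $(2\ell+4)n+1\le K$. The sequences $(s_0,\dots,s_K)$ are therefore different.

Deleting all nodes of depth greater than $K+1$ leaves these sequences unchanged and gives trees in $\mathcal E$ with a common root degree. Hence $\log\NA(K)\ge nJ\log2$, which has order $K^{\tau+2}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}
The powers of $A+I$ and those of $A$, up to the $K$th, are fixed linear combinations of one another. We may therefore take $\epsilon=0$ in part (i). We begin with the norm estimate.

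\medskip
\noindent\textit{Proof of Lemma~\ref{lem:cheb}:}
We first show that for complex $z$ with $R=|z|>b$, the following inverse exists and satisfies
\begin{equation}\label{eq:res}
\big\|\big((z+b/z)I-M\big)^{-1}\big\|_\infty\le\frac{2}{R-b}.
\end{equation}
Let $f$ be a complex vector and put $g=(z+b/z)f-Mf$. For each ordered pair of adjacent nodes, set $h_{uv}=f_v-f_u/z$. Let $H=\max|h_{uv}|$. Direct substitution gives
\begin{equation}\label{eq:fh}
(1-z^{-2})f_v=h_{uv}+h_{vu}/z .
\end{equation}
Every node has a neighbor, so $|f_v|\le HR/(R-1)$ for all $v$. Since $R>2$, it follows that $\|f\|_\infty\le2H$ and $|f_v/z|\le H$.

Fix $(u,v)$ with $|h_{uv}|=H$. Write $\mu=M_{vv}$, $a=\sum_{w\in\mathcal N(v)}M_{vw}$ and $\Delta=m-a-\mu\ge0$, and let
\[
Y=\sum_{w\in\mathcal N(v)}(M_{vw}-\mathbf 1_{w=u})\,h_{vw}.
\]
The coefficients are nonnegative, so $|Y|\le(a-1)H$. Expanding the sum gives
\[
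Y=(Mf)_v-\mu f_v-f_u-(a-1)f_v/z
 =zh_{uv}-\mu(1-1/z)f_v+\Delta f_v/z-g_v .
\]
By (\ref{eq:fh}), $(1-1/z)f_v=(zh_{uv}+h_{vu})/(z+1)$. Therefore
\[
z\Big(1-\frac{\mu}{z+1}\Big)h_{uv}=Y+\frac{\mu\,h_{vu}}{z+1}-\frac{\Delta f_v}{z}+g_v .
\]
Take absolute values, and bound the modulus of the bracket below by its real part. As $a-1+\Delta=b-\mu$, we obtain
\begin{equation}\label{eq:max}
\Big[R-\mu\Big(R\operatorname{Re}\frac1{z+1}+\frac1{|z+1|}\Big)\Big]H\le(b-\mu)H+\|g\|_\infty .
\end{equation}

We claim that the expression in round brackets on the left is at most $1$. Put $t=1/|z+1|$, so that $t\ge1/(R+1)$. The identity $R^2=|z+1|^2-2\operatorname{Re}(z+1)+1$ shows that the expression equals
\[
\tfrac R2\big(1-(R^2-1)t^2\big)+t .
\]
Its value at $t=1/(R+1)$ is $1$. For $t\ge1/(R+1)$, its derivative is at most $1-R(R-1)<0$. This proves the claim.

Now (\ref{eq:max}) yields $(R-b)H\le\|g\|_\infty$, so $\|f\|_\infty\le2\|g\|_\infty/(R-b)$. This proves invertibility and (\ref{eq:res}).

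The inverse in (\ref{eq:res}) is thus holomorphic on $|z|>b$. By the recurrence for $U_k$, its Laurent series is $\sum_{k\ge0}U_k(M)z^{-k-1}$. Cauchy's formula gives $\|U_k(M)\|_\infty\le2R^{k+1}/(R-b)$. Taking $R=b(1+\frac1{k+1})$ completes the proof. \hfill$\square$

\subsection{Upper bounds}
For (i), apply Lemma~\ref{lem:cheb} to $M=A$. The vector $(U_k(A)X)_o$ equals $s_k$ plus a linear combination of $s_0,\dots,s_{k-1}$ whose coefficients do not depend on the graph. Given these earlier terms, $s_k\in\Z^q$ therefore has at most $(4e(k+1)b^k+1)^q$ possible values. Multiplying over $k\le K$ gives the upper bound.

For (ii), $B=\bar D^{-1}\bar A$ has row sums $1$, and $LB$ is an integer matrix. Put $M=(m+\epsilon)B-\epsilon I$. In row $v$, its entries at the neighbors of $v$ are $(m+\epsilon)/(d_v+\epsilon)\ge1$. Its diagonal entry is $\epsilon(m-d_v)/(d_v+\epsilon)\ge0$, and the row sum is $m$. So Lemma~\ref{lem:cheb} applies.

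The differences of the vectors $\psi(d,x)$ generate a free abelian group of rank $r$. Fix a basis of this group and one of the vectors, $\psi_*$. Let $\xi_v\in\Z^r$ be the coordinates of $\psi(d_v,x_v)-\psi_*$; these are bounded independently of the graph. Because $B^k$ has row sums $1$, the vector $s_k-\psi_*$ has coordinates
\[
\eta_k=\sum_v(B^k)_{ov}\,\xi_v\ \in\ L^{-k}\Z^r .
\]
Now $U_k(M)$ is a fixed polynomial in $B$ with leading coefficient $(m+\epsilon)^k$. Given $\eta_0,\dots,\eta_{k-1}$, the lemma confines $\eta_k$ to a cube of side $C(k+1)\big(b/(m+\epsilon)\big)^k$, for some constant $C$. This cube contains at most $(C(k+1)\lambda_\epsilon^k+1)^r$ points of $L^{-k}\Z^r$. Multiplying over $k\le K$ and allowing for the $m$ root degrees gives the upper bound.

\subsection{Lower bounds}
Let $\ell=\lceil\log_2(qm^3K^2)\rceil$ and assume $K>\ell$. Start with a complete binary tree of depth $\ell$ rooted at $o$, which we call the \emph{hub}. We attach smaller trees, called \emph{gadgets}, by identifying their top nodes with distinct leaves of the hub. Certain gadget nodes are \emph{switches}, which we will vary. All other nodes carry one fixed feature.

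The \emph{full gadget of height $n$} is the complete $b$-ary tree of depth $n$. Its $b^n$ bottom nodes are switches, and after attachment its other nodes have degree $m$.

\paragraph{Part (i).}
For each $n\in[K-\ell]$ and $x\in\mathcal X$, attach a full gadget of height $n$. Keep $j_{n,x}\in\{0,\dots,b^n\}$ of its switches, give them feature $x$, and delete the other switches.

Consider two different arrays $(j_{n,x})$, let $n$ be the first height at which they differ, and put $k=\ell+n$. Up to depth $k$, the trees differ only in their switches at depth $k$. A walk of length $k$ from $o$ can visit such a switch only by following the direct path to it. The $x$-coordinates of the two vectors $s_k$ therefore differ by exactly the difference in $j_{n,x}$. All these trees are inequivalent, so
\[
\log\NA(K)\ge q\sum_{n=1}^{K-\ell}n\log b=\frac q2K^2\log b-O(K\log K).
\]

\paragraph{Part (ii).}
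Full gadgets alone only produce denominators that are powers of $m+\epsilon$. We supply the other denominators with a small number of paths. Define the \emph{weight} of a switch as the product of $(d_u+\epsilon)^{-1}$ over its strict ancestors $u$ in its gadget, with degrees measured after attachment.

\begin{lemma}\label{lem:sums}
For every $n\ge1$, there is a collection of at most $m^2n$ gadgets, with degrees at most $m$ and all switches being leaves at depth $n$, whose switch weights have at least $\lambda_\epsilon^n$ distinct subset sums.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:sums}:}
Let $J=(m-2)n$. Choose words $\mathbf d^0,\dots,\mathbf d^J\in\{2,\dots,m\}^n$ that pass through the constant words $(m,\dots,m),(m-1,\dots,m-1),\dots,(2,\dots,2)$, lowering one letter by $1$ at each step. Put $u_j=\prod_{i=1}^n(d^j_i+\epsilon)^{-1}$.

The full gadget provides $b^n$ switches of weight $u_0$. For each $j\ge1$, take $m$ copies of the following gadget: a path $v_0,\dots,v_n$ with top $v_0$ and switch $v_n$, with leaves added so that $v_{i-1}$ has degree $d^j_i$ after attachment. Its switch has weight $u_j$. The total number of gadgets is $1+mJ\le m^2n$.

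Let $\Gamma_j=\Z u_0+\dots+\Z u_j$. If step $j$ lowers a letter from $d$ to $d-1$, then
\[
(d-1+\epsilon)u_j=(d+\epsilon)u_{j-1}\in\Gamma_{j-1}.
\]
So $\Gamma_j/\Gamma_{j-1}$ is cyclic of order at most $m$, generated by $u_j$. By induction, every coset of $\Gamma_0$ in $\Gamma_J$ has a representative $\sum_{j\ge1}c_ju_j$ with integers $0\le c_j<m$. Each such representative is a subset sum of the path weights.

All constant words occur, and $\operatorname{lcm}(2+\epsilon,\dots,m+\epsilon)=L$. For $\epsilon=1$, this uses that $4$ is in the list. Hence $\Gamma_J=L^{-n}\Z$, whereas $\Gamma_0=(m+\epsilon)^{-n}\Z$, so there are $(L/(m+\epsilon))^n$ cosets. To one representative of each, add $0,u_0,\dots,(b^n-1)u_0$ using the full gadget. This gives $\lambda_\epsilon^n$ distinct subset sums. \hfill$\square$

\medskip
If $r=0$, the lower bound is trivial. Otherwise, choose types numbered $0,\dots,r$ whose vectors $\psi_0,\dots,\psi_r$ make $\psi_1-\psi_0,\dots,\psi_r-\psi_0$ linearly independent over $\Q$. A switch can be given any type $(d,x)$ by assigning it feature $x$ and attaching $d-1$ leaves to it.

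For each $n\in[K-\ell]$ and $i\in[r]$, attach one collection from Lemma~\ref{lem:sums}. The hub has enough leaves because $r\le qm$. In collection $(n,i)$, choose a subset sum $\sigma_{n,i}$, realized by a subset fixed in advance for each value. Give type $i$ to the switches in this subset and type $0$ to the rest.

Consider two different arrays $(\sigma_{n,i})$ and $(\sigma'_{n,i})$. Let $n$ be the first height at which they differ, and put $k=\ell+n$. The two trees have the same nodes and edges up to depth $k$, and the types of these nodes agree except at the switches of depth $k$. Row $o$ of $B^k$ involves only the degrees of nodes of depth less than $k$, so it is the same in both trees. At a switch of depth $k$, its entry is the weight of the switch times $w_0=(2+\epsilon)^{-1}(3+\epsilon)^{-(\ell-1)}$. Therefore
\[
s_k-s'_k=w_0\sum_{i=1}^r(\sigma_{n,i}-\sigma'_{n,i})(\psi_i-\psi_0)\neq0,
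\]
since the subset sums are rational. Both roots have degree $2$, so the trees are inequivalent. We conclude that
\[
\log\NA(K)\ge r\sum_{n=1}^{K-\ell}n\log\lambda_\epsilon=\frac r2K^2\log\lambda_\epsilon-O(K\log K).
\]
This proves Proposition~\ref{prop:const}. \hfill$\square$

\subsection{The values in Table~\ref{tab}}
If $\beta=0$, then $\psi(d,x)=e_x$ and $r=q-1$.

Suppose instead that two of the vectors $\psi(d,x)$ are distinct rational multiples of each other. Then they lie in the $\Q$-span of the differences, which thus equals the $\Q$-span of all the $\psi(d,x)$. For $\beta=1$ this gives $r=q$.

For $\beta=1/2$, recall that square roots of distinct squarefree positive integers are linearly independent over $\Q$. The vectors $\psi(d,x)$ therefore span a space of dimension $q\,\kappa(m+\epsilon)$; when $\epsilon=1$, the squarefree part $1$ is represented by $4$. Two integers in $\{1+\epsilon,\dots,m+\epsilon\}$ share a squarefree part exactly when $\epsilon=0$ and $m\ge4$, or $\epsilon=1$ and $m\ge7$. In these cases $r=q\,\kappa(m+\epsilon)$. Otherwise the $\psi(d,x)$ are linearly independent over $\Q$, and $r$ is smaller by one.

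\section{Proof of Lemma~\ref{lem:gnn}}\label{app:gnn}
Let $T_K(o)\in\mathcal T_K$ be the tree of non-backtracking walks of length at most $K$ from $o$, each walk carrying the feature of its endpoint. By induction on $k$, a node of depth at most $K-k$ in this tree has the same color $\mathrm{wl}_k$ as its endpoint in the graph. So $T_K(o)$ lies in the same GNN class as the original rooted graph.

Conversely, for adjacent $u,v$, let $T_k(u,v)$ be the tree of non-backtracking walks of length at most $k$ from $v$ whose first step avoids $u$. We claim that it is determined by $\mathrm{wl}_k(v)$ and $\mathrm{wl}_{k-1}(u)$, where $\mathrm{wl}_{-1}$ is constant. This is clear for $k=0$. For $k\ge1$, the color $\mathrm{wl}_k(v)$ gives $x_v$, $\mathrm{wl}_{k-2}(v)$ and the multiset of colors $\mathrm{wl}_{k-1}(w)$, $w\in\mathcal N(v)$. Remove one copy of $\mathrm{wl}_{k-1}(u)$ from this multiset. By induction, each remaining color together with $\mathrm{wl}_{k-2}(v)$ determines the branch $T_{k-1}(v,w)$, which proves the claim.

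Applying the claim to the neighbors of $o$ shows that $\mathrm{wl}_K(o)$ determines $T_K(o)$. For a tree in $\mathcal T_K$, the tree $T_K(o)$ is the tree itself, so the first assertion follows.

Let $n_k$ be the number of rooted trees with features, depth at most $k$ and at most $b$ children per node. Counting multisets of branches gives
\begin{equation}\label{eq:rec}
n_0=q,\qquad n_{k+1}=\Phi(n_k),\qquad \Phi(x)=q\binom{x+b}{b},\qquad |\mathcal T_K|=q\binom{n_{K-1}+m}{m}.
\end{equation}
For real $x\ge1$, we have $\Phi(x)\ge x+1$ and $|\log\Phi(x)-b\log x|\le C$ for a constant $C$. Write $\Phi^k$ for the $k$th iterate. By telescoping, the limit $\Lambda(x)=\lim_kb^{-k}\log\Phi^k(x)$ exists and satisfies
\[
|\Lambda(x)-\log x|\le C,\qquad \Lambda(\Phi(x))=b\Lambda(x).
\]
Thus $\log\Phi^k(x)=b^k\Lambda(x)+O(1)$. Since $\Phi^k(x)\to\infty$, we have $\Lambda(x)>0$. Finally, (\ref{eq:rec}) gives $\log|\mathcal T_K|=mb^{K-1}\Lambda(q)+O(1)$. \hfill$\square$

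\section{Proof of Proposition~\ref{prop:general}}\label{app:general}
Call two of the features $0$ and $1$. Let $P$ and $P'$ be complete binary trees of depth $2$ whose three internal nodes have feature $0$. The two pairs of sibling leaves have features $(0,0),(1,1)$ in $P$, and $(0,1),(0,1)$ in $P'$.

Let $K\ge3$. Suppose that in a tree of $\mathcal T_K$, some node at depth $K-2$ and its descendants form a copy of $P'$. The four leaves of this copy are permuted transitively by root-fixing automorphisms of the underlying featureless tree. By equivariance, $\omega(A)_{ov}$ is the same for all four leaves $v$. Replacing $P'$ by $P$ therefore preserves $(\omega(A)X)_o$ for every $\omega\in\Omega$.

It follows that every GA-MLP class meeting $\mathcal T_K$ contains a tree of $\mathcal T_K$ with no such copy of $P'$. These trees are counted by the recurrence (\ref{eq:rec}), with $n_2$ replaced by $n_2-1$. If $N'$ is their number, then
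\[
\log N'=mb^{K-3}\Lambda(n_2-1)+O(1),\qquad \log N=mb^{K-3}\Lambda(n_2)+O(1).
\]

Each $\Phi^k$ is a polynomial with nonnegative coefficients, so $u\mapsto\log\Phi^k(e^u)$ is convex. Hence $u\mapsto\Lambda(e^u)$ is convex on $[0,\infty)$. We have $n_1\le n_2-1<n_2$ and $\Lambda(n_1)=\Lambda(n_2)/b<\Lambda(n_2)$. Convexity now gives the strict inequality $\Lambda(n_2-1)<\Lambda(n_2)$. Therefore $N'\le N^{1-2\delta}$ for some $\delta>0$ and all large $K$, independently of $\Omega$.

The classes with fewer than $N^\delta$ members in $\mathcal T_K$ together contain at most $N'N^\delta\le N^{1-\delta}$ of these trees. Every other class meets at least $N^\delta$ GNN classes, by Lemma~\ref{lem:gnn}. This proves (i).

For (ii), number the possible colors $\mathrm{wl}_K$ of featureless graphs by distinct positive integers. Let $\omega(A)$ be the diagonal matrix that lists the number of each node's color. This operator is equivariant, and $(\omega(A)X)_o$ reveals the featureless color of the root. By Lemma~\ref{lem:gnn} with $q=1$, it induces at least $\exp(c_{m,1}b^K-O(1))$ classes on $\mathcal T_K$. Decreasing $\delta$ if necessary so that $\delta<c_{m,1}/c_{m,q}$ proves (ii). \hfill$\square$

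\end{document}
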